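# Robust Interaction with a Number of Questions Linear in the Attribute Precision

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user has an unknown linear utility function, and we want to find the user's top-1 point by asking which of two database points is better. Each answer is wrong with probability at most a known $\theta<1/2$, whatever the earlier answers were. Consider $n$ points with $d$ attributes of $B$ bits each. The known worst-case bounds contain the product $dB\log n$, even without errors. We show that the costs of precision and of dataset size add instead of multiplying.

Without errors, $O(dB+d^2\log n)$ questions suffice. With errors, fixed $\theta$ and failure probability $\delta$, the expected number of questions is
$$O\big((dB+d^2\log n)\log(d\log n)+d(B+\log d)\log(1/\delta)\big).$$
Both bounds hold for every dataset and every user with a strict ranking.

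For $d\ge3$, $B\ge6$ and $n\ge dB$, we prove a lower bound of $\Omega(dB)$ without errors and $\Omega(dB\log(1/\delta))$ with errors. In this range the bounds match when $d\log n=O(B)$, which includes every fixed dimension, provided that there are no errors or $\delta\le1/(d\log n)$. They then also match in their dependence on $\theta$.

## 1 INTRODUCTION

A buyer facing a large table of cars can rarely state how much each attribute matters, but can usually say which of two cars is better. An interactive system uses such comparisons to find the buyer's top-1 point. It should ask few questions, and it should survive careless answers.

The paper *Robust Interaction* [1] (see also [2]) studies this problem under random errors. Its main multi-dimensional result, Theorem 4, bounds the expected number of questions of the algorithm *Verify-Space* by
$$O\Big(\frac{d}{1-2\theta}\log n\,\big(conj+\log\log n+\log\tfrac1\delta\big)\Big).$$
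Here $conj$ is the cost of an error-free search, which ranges from $O(\log n)$ to $O(n)$ depending on the data. The analysis (Lemma 5 of [1]) treats the utility vector as uniformly distributed.

A guarantee for every user needs some restriction on the data, because arbitrary real points can force linearly many comparisons in three dimensions [4]. A database supplies a natural restriction, since attributes are stored with finitely many bits. For $B$-bit attributes, the best known error-free bound is $O(k\log k\log n)$ with $k=O(d(B+\log d))$ [4, 6]. In fixed dimension, $\log n$ can be of order $B$, and this bound is then more than quadratic in $B$.

In this paper, we reduce the dependence on $B$ to linear, which is optimal. Table 1 lists the bounds. The quantity
$$I_\theta=(1-2\theta)\ln\frac{1-\theta}{\theta}$$
measures the information in one answer, and we set $1/I_0=0$.

| Result | Number of questions | Setting |
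|---|---|---|
| [4, 6] | $O(k\log k\log n)$, $k=O(d(B+\log d))$ | no errors |
| Theorem 2 | $O(dB+d^2\log n)$ | no errors |
| Theorem 3 | $O\big((dB+d^2\log n)(1+\frac{\log(d\log n)}{I_\theta})+d(B+\log d)\frac{\log(1/\delta)}{I_\theta}\big)$ | random errors |
| Theorem 1 | $\Omega\big(dB(1+\frac{\log(1/\delta)}{I_\theta})\big)$ | $d\ge3$, $B\ge6$, $n\ge dB$ |

**Table 1: Worst-case bounds for $B$-bit datasets**

The earlier algorithms pay for a whole optimality certificate each time they halve the candidates. Our algorithm guesses a ranking and tests a short piece of a certificate, which rules out the *worst* end of the guess. A refuted piece shrinks the set of possible rankings. A confirmed piece shrinks a lattice-point count of the candidates, and this count does not depend on the guess. Neither kind of progress is lost when the guess changes, so the two costs add.

**Contributions.** Firstly, we give a deterministic error-free algorithm with $O(dB+d^2\log n)$ questions. In fixed dimension this is $O(B)$, however large the dataset is.

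Secondly, we make the algorithm robust to random errors. For fixed $d$ and $\theta$, and $B=O(\log n)$, it asks $O(\log n\,(\log\log n+\log\frac1\delta))$ questions in expectation. This removes the term $conj$ from the bound of [1], and it needs no distribution on users.

Thirdly, we prove a lower bound for $d\ge3$. For $B\ge 6$, $n\ge dB$ and $d\log n=O(B)$, it matches the upper bounds when there are no errors or $\delta\le1/(d\log n)$.

Our upper bounds improve on the product bound when $B$ is large compared with $d$. We claim no improvement when $d\ge B$.

**Organizations.** Section 2 defines the problem and states the lower bound. Section 3 discusses related work. Sections 4 and 5 present the error-free and the robust algorithm. Section 6 concludes, and Appendix A contains the remaining proofs.

## 2 PROBLEM DEFINITION

### 2.1 Terminologies

A *$B$-bit dataset* is a set $D\subseteq\{0,1,\dots,2^B\}^d$ of $n\ge2$ points, where $d\ge2$ and $B\ge1$. Dividing by $2^B$ maps it into $[0,1]^d$ without changing any comparison. Note that $\log n\le d(B+1)$. We write $\log$ for the base-2 logarithm.

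The user has an unknown *utility vector* $u\in\mathbb R^d_+$, and the *top-1 point* maximizes $u\cdot p$ over $D$. We assume that no two points have the same utility. A user who breaks ties lexicographically is covered by perturbing $u$ slightly.

A *ranking* is a strict order on $D$ induced by some vector of $\mathbb R^d$. Let $\mathcal H_0$ be the set of all rankings. They correspond to the cells of an arrangement of at most $\binom n2$ hyperplanes, so $|\mathcal H_0|\le(\binom n2+1)^d\le n^{2d}$. We put
$$G=2d\log n,\qquad\text{so that}\qquad \log|\mathcal H_0|\le G.$$

### 2.2 Handling Random Errors

A question displays two points of $D$, and it may be repeated. Conditioned on everything that happened before, the user selects the worse point with probability at most $\theta$. The algorithm knows $\theta<1/2$. For a given $\delta\in(0,1/4]$, it must return the top-1 point with probability at least $1-\delta$ for every $u$. Expectations are over the errors and any randomness of the algorithm, never over $u$.

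### 2.3 Lower Bound

**Theorem 1.** *Let $d\ge3$, $B\ge6$, $n\ge2$, $0\le\theta<1/2$ and $0<\delta\le1/4$. Put*
$$g=\max\Big\{1,\ \min\Big\{\Big\lfloor\frac d3\Big\rfloor,\Big\lfloor\frac{\log n}{\log(dB)}\Big\rfloor\Big\}\Big\}.$$
*There is a $B$-bit dataset with at most $n$ points on which every algorithm with failure probability at most $\delta$ asks, for some user,*
$$\Omega\Big(\min\{n,dB\}\Big(1+\frac{\log(g/\delta)}{I_\theta}\Big)\Big)$$
*questions in expectation. This holds even if the errors are independent and have probability exactly $\theta$.*

*Proof sketch.* In three coordinates we place $\Omega(B)$ points at geometrically growing scales. Any one of them can move to the top without changing the order of the others, so each must be examined separately. Disjoint triples of coordinates give the factor $d$, and a Cartesian product of $g$ copies gives the term $\log g$. The full proof is in Appendix A.1. □

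For $d=3$ and $B=5n+1$, the theorem gives $\Omega(n\log(1/\delta))$ for fixed $\theta>0$. Letting $\delta\to0$ shows that the bound of *Verify-Space* cannot hold for all users on all real datasets.

## 3 RELATED WORK

Interactive top-1 search is studied without errors in [15, 16], with random errors in [1, 2], and also with persistent errors in [3]. We take the division into a Conjecture Phase and a Verification Phase from [1]. In two dimensions, noisy binary search [11] needs only $O(\log(n/\delta))$ questions for fixed $\theta$. This is below the lower bound stated in Theorem 1 of [1], so we do not use that bound.

The closest work is the inference framework of Kane, Lovett, Moran and Zhang [4], developed further in [5]. It shows by counting subset sums that a long sorted sequence of grid points allows inference. It also gives the three-dimensional lower bound mentioned above. Cohen-Addad et al. [6] adapt the framework to optimization, and they introduce conic certificates together with a reduction from optimization to certification. Hopkins et al. [7] treat classification under persistent noise. The inference-based bounds in these papers multiply a certificate size by a number of halving rounds.

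Our chains are a variant of the certificates of [6], and Lemma 1(b) is a geometric form of the counting argument of [4]. Theorem 1 builds on the idea of geometrically growing scales in [4].

Several other ingredients are known. Testing a certificate against the majority of the remaining hypotheses, in greedy order, is due to Moshkov [9] and Hegedűs [10]. Alon, Moran and Moran [8] apply strong majorities to geometric rankings in a model with counterexample feedback. Maximum-volume bases are the barycentric spanners of [14]. Our checking subroutine is Wald's sequential test [12], and the noisy lower bound follows the pattern of those for OR and maximum [11].

What is new in our upper bounds is Lemma 2. For any guessed order, it finds $O(d\log d)$ comparisons whose confirmation makes progress that survives all later changes of the guess.

## 4 ERROR-FREE ALGORITHM

In this section we present the algorithm *Peel*. Section 4.1 introduces chains, Section 4.2 constructs a short chain from a guessed order, and Section 4.3 gives the algorithm.

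### 4.1 Preliminaries

A *chain* is a sequence $Q=(q_1,\dots,q_m)$ of distinct points of $D$. Its *links* are the $m-1$ statements "$q_i$ is preferred to $q_{i+1}$". Put $\Delta_i=q_i-q_{i+1}$ and
$$Z(Q)=\Big\{\sum_{i=1}^{m-1}a_i\Delta_i:\ -1\le a_i\le1\Big\}.$$
We say that $Q$ *covers* a point $p$ if $p-q_m\in Z(Q)$.

For $C\subseteq\mathbb R^d$, let $\#C=|C\cap\mathbb Z^d|$. For a nonempty set $S\subseteq D$, let $C(S)$ be the convex hull of $\{p-q:p,q\in S\}$, and define
$$\Phi(S)=\log\#C(S).$$
Since $C(S)\subseteq[-2^B,2^B]^d$ and $0\in C(S)$, we have $0\le\Phi(S)\le d(B+2)$.

**Lemma 1.**

*(a) Suppose that $Q$ covers $p\ne q_1$. Then every ranking that satisfies the links of $Q$ prefers $q_1$ to $p$.*

*(b) Suppose that $Q$ does not cover $p\in D\setminus Q$, and let $Q'$ be $Q$ with $p$ appended. Then $\#Z(Q')\ge2\,\#Z(Q)$.*

*(c) If $C$ is bounded, convex and symmetric about the origin, and $\lambda$ is a positive integer, then $\#(\lambda C)\le(2\lambda)^d\,\#C$.*

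*Proof.* (a) Let $w$ induce the ranking. Then $w\cdot\Delta_i>0$ for all $i$, so
$$w\cdot p\le w\cdot q_m+\sum_i w\cdot\Delta_i=w\cdot q_1.$$
Equality is impossible because the ranking is strict.

(b) Let $Z=Z(Q)$ and $\Delta=q_m-p$, so that $\Delta\notin Z$. The set $Z(Q')$ contains the lattice translates $Z+\Delta$ and $Z-\Delta$. They are disjoint, since $z+\Delta=z'-\Delta$ would give $\Delta=(z'-z)/2\in Z$.

(c) Split the lattice points of $\lambda C$ into $(2\lambda)^d$ residue classes modulo $2\lambda$. If $x$ and $y$ lie in one class, then $(x-y)/(2\lambda)$ is a lattice point of $C$. Hence each class has at most $\#C$ elements. □

### 4.2 Chain Subroutine

The input is a candidate set $S=\{p_1,\dots,p_s\}$ with $s\ge2$, listed from best to worst in a guessed order. The order is arbitrary and need not be induced by a vector. For $1\le t\le s$, let $U_t=\{p_1,\dots,p_t\}$, and build a chain $Q_t$ as follows.

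- **Step 1 (Compressing the top).** Choose $J\subseteq U_t$ such that the vectors $q-p_1$, $q\in J$, form a basis of the span of $U_t-p_1$ with maximum volume. Start the chain with the points of $J\cup\{p_1,p_t\}$ in the guessed order.
- **Step 2 (Scanning the bottom).** For $i=t+1,\dots,s$, append $p_i$ unless the current chain covers it.

Put $b=\lceil32\,d\log d\rceil$. The subroutine takes the *smallest* $t$ with $|Q_t|\le b$. Such a $t$ exists because $|Q_s|\le d+2$. It returns the chain $Q=Q_t$ and the set
$$S'=\begin{cases}U_{t-1}&\text{if }t\ge2,\\ \{p_1\}&\text{if }t=1.\end{cases}$$

**Lemma 2.** *The chain $Q$ has at most $b$ points, and its links agree with the guessed order. Moreover:*

*(a) Every ranking that satisfies the links of $Q$ prefers $p_1$ to each point of $S\setminus S'$.*

*(b) Either $|S'|=1$ or $\Phi(S')\le\Phi(S)-b/2$.*

*Proof.* The first sentence holds by construction.

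(a) A point of $S\setminus S'$ differs from $p_1$. It either belongs to $Q$ or is covered by a prefix of $Q$. In the first case the claim follows from the links, and in the second from Lemma 1(a).

(b) We first bound $m=|Q_r|$ for an arbitrary index $r$. Let $Q^0$ be the chain after Step 1. For $q\in J$, the vector $p_1-q$ is a sum of consecutive differences of $Q^0$, so $q-p_1\in Z(Q^0)$.

By Cramer's rule and the maximality of the volume, every vector of $U_r-p_1$ has coefficients in $[-1,1]$ in the chosen basis. Thus $U_r-p_1\subseteq d\,Z(Q^0)$, and so $C(U_r)\subseteq2d\,Z(Q^0)$. Lemma 1(c) gives
$$\#Z(Q^0)\ge(4d)^{-d}\,\#C(U_r).$$

Step 2 appends at least $m-d-2$ points, and each of them doubles $\#Z$ by Lemma 1(b). Every consecutive difference of $Q_r$ lies in $C(S)$, so $Z(Q_r)\subseteq m\,C(S)$. Using Lemma 1(c) again,
$$2^{m-d-2}(4d)^{-d}\,\#C(U_r)\le\#Z(Q_r)\le(2m)^d\,\#C(S).$$
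Therefore
$$\Phi(S)-\Phi(U_r)\ge m-d-2-d\log(8dm).\tag{1}$$

The function $f(m)=m/2-d-2-d\log(8dm)$ is increasing for $m\ge3d$. At $m_0=32d\log d$ we have $d+2\le2d\log d$ and $d\log(8dm_0)\le11d\log d$, so $f(m_0)>0$. Hence the right side of (1) is at least $m/2$ whenever $m\ge b$.

If $t=1$, then $|S'|=1$. If $t\ge2$, the minimality of $t$ gives $|Q_{t-1}|>b$, and (1) with $r=t-1$ proves the claim. □

### 4.3 Peel

*Peel* maintains a set $\mathcal H$ of rankings, a candidate set $S$ and a set $E$ of links. Initially $\mathcal H=\mathcal H_0$, $S=D$ and $E=\emptyset$.

To *ask* about a pair, it takes the common answer of $\mathcal H$ if there is one, and otherwise questions the user. It then deletes from $\mathcal H$ the rankings that contradict the answer. Thus $\mathcal H$ never becomes empty, even if answers are wrong.

While $|S|>1$, it performs one of the following steps.

- **Case (1) (Balanced pair).** Some pair in $S$ has each of its two answers supported by at least a third of $\mathcal H$. Ask about this pair.
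- **Case (2) (Chain test).** There is no such pair. Orient every pair in $S$ by its majority answer, which fewer than a third of the rankings contradict. Every ranking contradicts an edge of any directed triangle, so there is no directed triangle and the orientation is a total order. Run the chain subroutine on this order to obtain $Q$ and $S'$. Then repeat:
  1. Select a link of $Q$ that is contradicted by the largest number of rankings in the current $\mathcal H$.
  2. If this number is zero, the test is *confirmed*. Set $S\leftarrow S'$, add the links of $Q$ to $E$, and end the test.
  3. Otherwise, ask about the link. If the answer contradicts it, the test is *refuted* and ends with $S$ unchanged.

*Peel* returns the last candidate $p$ together with $E$. Define
$$K=b+2d(B+2),\qquad T=K+33dG.$$
Then $K=O(d(B+\log d))$ and $T=O(dB+d^2\log n)$.

**Theorem 2.** *For every $B$-bit dataset and every sequence of answers, Peel asks at most $T$ questions. It returns a point $p$ and at most $K$ links $E$ such that every ranking satisfying $E$ has $p$ as its top-1 point. If all answers are correct, then the user's ranking satisfies $E$, and so $p$ is the user's top-1 point.*

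*Proof.* By Lemma 2(a) and induction, the top-1 point of a ranking that satisfies $E$ is never removed from $S$. If all answers are correct, the user's ranking stays in $\mathcal H$. A chain is confirmed only when every ranking in $\mathcal H$ satisfies it, so the user's ranking satisfies $E$.

By Lemma 2(b), each confirmed test except possibly the last lowers $\Phi(S)$ by at least $b/2$. No other step changes $S$. So there are at most $1+2d(B+2)/b$ confirmed tests. Each has fewer than $b$ links, and no link is asked twice in one test. Together they contribute at most $K$ links and at most $K$ questions.

Now consider a test that starts with $H$ rankings and is refuted at the $i$-th link asked. Let $e_j$ be the number of remaining rankings that contradict the $j$-th link when it is selected. The selection rule gives $H/3>e_1\ge\dots\ge e_i$. The sets counted by $e_1,\dots,e_i$ are disjoint, because each of the first $i-1$ is deleted before the next is formed. Hence the test leaves
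$$e_i\le H/\max\{3,i\}$$
rankings. Since $x/\log x$ is increasing for $x\ge3$, its cost satisfies
$$i\le\frac b{\log b}\log\max\{3,i\}\le33d\log\frac H{e_i}.$$

A question in Case (1) lowers $\log|\mathcal H|$ by at least $\log(3/2)$. Thus refuted tests and balanced pairs both cost at most $33d$ questions per unit decrease of $\log|\mathcal H|$. Their total cost is at most $33dG$. □

The proof uses $B$ only to bound $\Phi(D)$. If the $i$-th attribute has $B_i\ge1$ bits, then $dB$ can be replaced by $\sum_iB_i$, the size of one tuple.

For fixed $d$, *Peel* runs in time polynomial in $n$ and $B$. Rankings and bases can be enumerated, covering is a linear feasibility problem, and $\Phi$ is never computed.

## 5 ROBUST ALGORITHM

We now assume $0<\theta<1/2$ and present *Verify-Chain*. Repeating every question of *Peel* equally often would cost a factor of order $\log(T/\delta)$ for fixed $\theta$. We avoid this in two ways. Only $G$ answers can go against the majority of $\mathcal H$, and only the $K$ links in $E$ need confidence depending on $\delta$.

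### 5.1 Checking Subroutine

Let $\alpha,\beta\in(0,1/2]$ and $\rho=\theta/(1-\theta)$. To run $Check(\alpha,\beta)$ on the statement "$p$ is preferred to $q$", repeat the question. Let $X$ be the number of answers for $p$ minus the number for $q$.

- *Accept* when $X=\lceil\ln(1/\alpha)/\ln(1/\rho)\rceil$.
- *Reject* when $X=-\lceil\ln(1/\beta)/\ln(1/\rho)\rceil$.

Write $c(\alpha)=1+\ln(1/\alpha)/I_\theta$.

**Lemma 3.** *Conditioned on the past, a true statement is rejected with probability at most $\beta$, and checking it takes $O(c(\alpha))$ questions in expectation. A false statement is accepted with probability at most $\alpha$, and checking it takes $O(c(\beta))$ questions in expectation.*

The proof is in Appendix A.2.

### 5.2 Conjecture Phase

Each iteration of *Verify-Chain* starts a fresh run of *Peel*. Whenever *Peel* would question the user, we form the statement supported by at least half of its current $\mathcal H$. We run
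$$Check\Big(\frac1{8G},\frac1{8T}\Big)$$
on this statement and pass the outcome to *Peel* as the answer. The phase ends with a point $p$ and a set $E$ of links.

### 5.3 Verification Phase

We run $Check(\delta/2,\,1/(4K))$ on the links of $E$, one after another. If all are accepted, we return $p$. At the first rejection, we start a new iteration.

**Theorem 3.** *Let $0<\theta<1/2$ and $0<\delta\le1/4$. For every $B$-bit dataset and every user, Verify-Chain returns the top-1 point with probability at least $1-\delta$. Its expected number of questions is*
$$O\Big((dB+d^2\log n)\Big(1+\frac{\log(d\log n)}{I_\theta}\Big)+d(B+\log d)\,\frac{\log(1/\delta)}{I_\theta}\Big),$$
*where the hidden constant is absolute.*

*Proof sketch.* A rejection in Conjecture Phase halves $\mathcal H$, so there are at most $G$ rejections. This bounds both the chance of accepting a false statement and the number of expensive checks. An iteration ends the algorithm with probability above $1/2$. A wrong point passes Verification Phase only if a false link is accepted. The full proof is in Appendix A.3. □

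**Corollary 1.** *Let $d\ge3$, $B\ge6$ and $dB\le n\le(2^B+1)^d$. Let $R$ be the optimal worst-case expected number of questions over $B$-bit datasets with at most $n$ points, with failure probability at most $\delta\le1/4$. Suppose that $d\log n=O(B)$, which always holds for fixed $d$.*

*(a) If $\theta=0$, then $R=\Theta(dB)$.*

*(b) If $\delta\le1/(d\log n)$, then $R=\Theta\big(dB(1+\log(1/\delta)/I_\theta)\big)$.*

*(c) If the number $g$ of Theorem 1 is at least $(d\log n)^{\epsilon}$ for a constant $\epsilon>0$, then for every $\delta\le1/4$,*
$$R=\Theta\big(dB(1+\log(d\log n/\delta)/I_\theta)\big).$$

*Proof.* Under the assumption, both $T$ and $K$ are $O(dB)$. Theorems 2 and 3 then give $R=O(dB(1+\log(d\log n/\delta)/I_\theta))$. In each of the three cases this matches Theorem 1. □

Case (c) applies, for example, to $d=\lceil\log n\rceil$ and $B=d^2$ with $n$ large. So the factor $\log(d\log n)$ in Theorem 3 cannot be removed in general.

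## 6 CONCLUSION

For $B$-bit data, we showed that precision and dataset size contribute additively to the number of questions needed to find the top-1 point. In every fixed dimension $d\ge3$, with $B\ge6$ and $n\ge dB$, the optimal number is $\Theta(B)$ without errors. With random errors and $\delta\le1/\log n$, it is $\Theta(B(1+\log(1/\delta)/I_\theta))$.

Three gaps remain. In fixed dimension and for constant $\delta$, our noisy bounds differ by a factor of up to $\log\log n$. When $d\log n$ is much larger than $B$, the term $d^2\log n$ is not matched by our lower bound. Finally, the running time is exponential in $d$, and we have not evaluated the algorithms experimentally.

## A RELATED PROOFS

### A.1 Proof of Theorem 1

**Three coordinates.** Let $\ell=\lfloor(B-1)/5\rfloor$, so that $\ell\ge B/10$. For $1\le i,t\le\ell$, define
$$v_i=8^i(-i^2,\ i,\ -1),\qquad w_0=(0,0,1),\qquad w_t=(2,\ 4t,\ 2t^2-1).$$
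The coordinates of $v_i$ have absolute value at most $8^\ell\ell^2\le2^{5\ell}\le2^{B-1}$, and all the weight vectors are non-negative. We have
$$w_0\cdot v_i=-8^i,\qquad w_t\cdot v_i=-8^i\big(2(i-t)^2-1\big).$$

Thus $w_t\cdot v_t>0$, while $w_t\cdot v_i<0$ for $i\ne t$. The negative values strictly decrease with $i$. This is clear for $i>t$ and for the step from $t-1$ to $t+1$. For the steps below $t$, it follows from $2(y+1)^2-1\le7(2y^2-1)$ for $y\ge1$.

So $w_0$ induces the order $0,v_1,\dots,v_\ell$. The vector $w_t$ induces the same order with $v_t$ moved to the front.

**One group.** Let $k=\lfloor d/(3g)\rfloor\ge1$. A *group* consists of $k$ triples of coordinates. An *item* is a vector $v_i$ placed in one triple, with zeros in the other triples. Keep any $L$ of the $k\ell$ items, where
$$L=\begin{cases}k\ell&\text{if }n\ge dB,\\ \min\{n-1,k\ell\}&\text{if }n<dB.\end{cases}$$
In the first case, $L+1\le dB$ and $gL\ge dB/60$. In the second case, $g=1$ and $L\ge n/60$. In both cases,
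$$(L+1)^g\le n,\qquad gL\ge\min\{n,dB\}/60.$$

The *state* of a group is $0$ or a kept item. In state $0$, the $r$-th triple has weights $\Lambda^rw_0$. If the state is $v_t$ placed in triple $r$, that triple has weights $\Lambda^rw_t$ instead.

Take $\Lambda$ large. State $0$ ranks the origin first, followed by the items in order of triple and then index. State $z$ gives the same order with $z$ moved to the front.

**The dataset.** Use $g$ disjoint groups, and give any unused coordinate value and weight zero. The dataset consists of all $y=(y_1,\dots,y_g)$, where each $y_j$ is $0$ or a kept item of group $j$. Translating it by $2^{B-1}$ in every coordinate gives a $B$-bit dataset with $(L+1)^g\le n$ points.

For a vector of states $x=(x_1,\dots,x_g)$, define a user by multiplying the weights of group $j$ by $\Gamma^j$, with $\Gamma$ large. This user has no ties, and the top-1 point is $x$.

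A question $(y,y')$ is decided by the largest $j$ with $y_j\ne y'_j$. We say that it *touches* $(j,y_j)$ and $(j,y'_j)$. Let $N$ be the total number of questions, and let $N_{j,z}$ be the number that touch $(j,z)$. Then $\sum_{j,z}N_{j,z}\le2N$.

Write $P_x$ and $\mathbb E_x$ for probability and expectation under user $x$, with independent errors of probability exactly $\theta$. We may assume that $\mathbb E_xN$ is finite for all $x$.

**Changing one state.** Suppose that $x_j=0$, and let $x'$ be $x$ with $x_j$ replaced by an item $z$. The correct answers of $x$ and $x'$ differ only on questions that touch $(j,z)$. Let $A_x$ be the event that the algorithm returns $x$. Then
$$P_x(A_x,\ N_{j,z}=0)=P_{x'}(A_x,\ N_{j,z}=0)\le\delta.$$
Since $P_x(A_x)\ge1-\delta$, it follows that
$$\mathbb E_xN_{j,z}\ge1-2\delta\ge\tfrac12.\tag{2}$$

For $\theta>0$, we use the change-of-measure inequality [13, Lemma 1]. It applies to an adaptive experiment that stops almost surely, under two models whose answer distributions are mutually absolutely continuous. For any event $A$ determined at the stopping time, it states that
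$$\sum_e\mathbb E[N_e]\,\mathrm{KL}(\nu_e\|\nu'_e)\ge\mathrm{kl}(P(A),P'(A)).$$
Here $N_e$ counts the uses of question $e$, the laws of its answer are $\nu_e$ and $\nu'_e$, and $\mathrm{kl}$ is the binary relative entropy.

In our case each divergence is at most $I_\theta$, and it is zero unless $e$ touches $(j,z)$. Using $\mathrm{kl}(a,a')\ge a\ln(1/a')-\ln2$ and $P_x(A_x)\ge3/4$, we obtain
$$I_\theta\,\mathbb E_xN_{j,z}\ge\tfrac34\ln\frac1{P_{x'}(A_x)}-\ln2.\tag{3}$$

**Averaging.** Let $s=\lceil g/2\rceil$. Choose $x$ uniformly among the state vectors with exactly $s-1$ nonzero entries. Choose a zero entry $j$ and a kept item $z$ uniformly. By symmetry, $x'$ is uniform among the state vectors with $s$ nonzero entries, and given $x'$, the index $j$ is uniform among those entries.

For a fixed $x'$, the $s$ possible vectors $x$ are distinct wrong outputs. Hence the average of $P_{x'}(A_x)$ is at most $\delta/s$. Let $M$ be the average of $\mathbb E_xN_{j,z}$. For $\theta>0$, Jensen's inequality and (3) give
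$$I_\theta M\ge\tfrac34\ln\frac s\delta-\ln2\ge\tfrac14\ln\frac s\delta\ge\tfrac18\ln\frac g\delta,$$
where we used $\delta\le1/4$. By (2), we also have $M\ge1/2$ for every $\theta\ge0$.

For each $x$ there are $(g-s+1)L\ge gL/2$ choices of $(j,z)$. Therefore $\max_x\mathbb E_xN\ge gLM/4$, which proves the theorem. □

### A.2 Proof of Lemma 3

Suppose that the statement is true. The other case is symmetric. Let $a$ and $-a'$ be the two thresholds, and let $X_t$ be the value of $X$ after $t$ answers.

Each step decreases $X$ with conditional probability $\theta'\le\theta$. Since
$$(1-\theta')\rho+\theta'/\rho\le(1-\theta)\rho+\theta/\rho=1,$$
the process $\rho^{X_t}$ is a non-negative supermartingale starting at $1$. Hence $X$ reaches $-a'$ with probability at most $\rho^{a'}\le\beta$.

The process $X_t-(1-2\theta)t$ is a submartingale, and $X_t\le a$ until the check stops. By optional stopping and monotone convergence, the expected duration is at most
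$$\frac a{1-2\theta}\le\frac1{1-2\theta}+\frac{\ln(1/\alpha)}{I_\theta}.$$
The first term is at most $2$ if $\theta\le1/4$, and at most $(\ln3)/I_\theta$ otherwise. Since $\alpha\le1/2$, the total is $O(c(\alpha))$. □

### A.3 Proof of Theorem 3

All estimates for an iteration are conditioned on the history before it.

**Conjecture Phase.** By Theorem 2, the phase makes at most $T$ checks, whatever their outcomes are. A rejection deletes at least half of $\mathcal H$, and $\mathcal H$ never becomes empty. So there are at most $G$ rejections.

Consider the run of *Peel* in which all answers are correct. This run is determined by $u$. It checks at most $T$ true statements and at most $G$ false ones, and the first incorrect check, if any, occurs on this run. By Lemma 3, some check is incorrect with probability at most
$$T\cdot\frac1{8T}+G\cdot\frac1{8G}=\frac14.$$
Thus all links of $E$ are true with probability at least $3/4$.

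Let $F$ be the number of false statements checked in the actual phase, including those checked after an error. Each is rejected with conditional probability at least $1/2$, so $\mathbb EF\le2G$. By Lemma 3, the expected cost of the phase is
$$O\big(T\,c(1/(8G))+G\,c(1/(8T))\big).$$
We have $G\le T$ and
$$G\ln(8T)=G\ln(8G)+G\ln(T/G)\le T\ln(8G)+T.$$
Hence this cost is $O\big(T(1+\log(d\log n)/I_\theta)\big)$.

**Verification Phase.** There are at most $K$ links. If all are true, they are all accepted with probability at least $3/4$. If $p$ is not the top-1 point, then some link is false by Theorem 2, and the phase returns $p$ with probability at most $\delta/2$.

The phase stops at its first rejection, so it checks at most two false links in expectation. Its expected cost is
$$O\big(K\,c(\delta/2)+c(1/(4K))\big)=O\big(K(1+\log(1/\delta)/I_\theta)\big).$$

**All iterations.** Each iteration ends the algorithm with probability at least $9/16$, so the expected number of iterations is less than $2$. The total probability of returning a wrong point is therefore at most $2\cdot\delta/2=\delta$.

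The total expected cost is at most twice the sum of the two phase bounds. Substituting $T=O(dB+d^2\log n)$ and $K=O(d(B+\log d))$, and using $K\le T$, completes the proof. □
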